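# How Many Local Minima Does the Skip Connection Remove from the Plotted Loss Surface?

Claude

*Autonomous unpublished manuscript*

## Abstract

The best-known evidence that skip connections improve the loss landscape is a picture: on a random plane through the weights, a deep plain network looks chaotic and a residual network looks smooth. We prove this picture for normalized fully connected networks with $L$ blocks and width at least a constant times $L$. For GELU, SiLU, tanh and centered ReLU, the number of local minima of any fixed depth is $\Theta(\chi^L)$ without skip connections and $\Theta(L^{\chi-1})$ with pre-activation skip connections, where $\chi>1$ is explicit. ReLU is a critical case. The population loss of a deep plain ReLU network is locally a fractional Brownian surface with Hurst index $2/3$, and it has $\Theta(\delta^{-3})$ local minima of depth at least $\delta$, down to $\delta=1/L$. Skip connections stop this cascade at $1/\log L$. These sharp counts hold around initialized and Langevin-trained networks. An exponential separation along circles holds around every network with controlled operator norms, however it was trained.

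## 1 Introduction

Skip connections [He et al., 2016] make very deep networks trainable, and the usual explanation is geometric. Li et al. [2018] plotted the loss on a plane spanned by two random directions. Without skip connections, the surface breaks into many basins as layers are added. With them, it stays regular.

Wang et al. [2020] start from this picture and ask whether the improvement is provable. They measure a landscape by its sub-level sets and the depth of its local minima. In a wide network with one skip connection, they show that local minima worse than a two-layer benchmark are shallow. Their bound does not show that anything goes wrong when the skip connection is removed, and it does not describe the picture. Two questions remain:

1. How many local minima does the plotted surface have, and how deep are they?
2. How much of this is changed by the skip connections?

We study the networks
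$$h_0=x,\qquad h_l=\Pi\Big(\sqrt{1-q_l}\,h_{l-1}+\frac{\sqrt{q_l}}{m}V_l\,\phi(W_lh_{l-1})\Big),\qquad f=Ah_L. \tag{1}$$
Here $W_l,V_l\in\mathbb R^{m\times m}$ and $A\in\mathbb R^{d_y\times m}$ are initialized with standard Gaussian entries, and $\Pi(v)=v/\max(|v|,1/2)$ is a normalization layer. The number $q_l\in(0,1]$ is the share of the residual branch, so $q_l=1$ means no skip connection. The choice $q_l=1/(l+1)$ is the pre-activation update "stream plus branch", with the stream kept at its typical length $\sqrt{l+1}$ [De and Smith, 2020].

Let $\theta_0$ be a parameter vector, called the *center*, and let $\theta_1,\dots,\theta_d$ be independent standard Gaussian directions. For $u\in S^d$, write $f(u,x)$ for the network with weights $\sum_ju_j\theta_j$. The *slice* is
$$F(u)=\mathbb E_{x,y}\,\ell(f(u,x),y).$$
For $d=2$, the upper hemisphere is the plane $\theta_0+s_1\theta_1+s_2\theta_2$, divided by $\sqrt{1+|s|^2}$ to keep the scale of the weights fixed.

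Normalize $\mathbb E\phi(z)^2=1$ for $z\sim N(0,1)$, and put
$$\chi=\mathbb E\phi'(z)^2,\qquad T=\sum_lq_l,\qquad \Gamma=\prod_l\big(1+(\chi-1)q_l\big).$$

**Theorem 1 (informal).** *Let $d=2$, and let $N(\delta)$ count the local minima of $F$ of depth at least $\delta$. With high probability:*

1. *If $\chi>1$ and the data set is finite, then $N(\delta)=\Theta(\Gamma)$ for every fixed $\delta$.*
2. *For ReLU and any data distribution, $N(\delta)=\Theta(\delta^{-3})$ for $1/T\le\delta\le1$. Also $N(\delta)=O((1+T)\delta^{-2})$ for every $\delta\le1$.*

*These statements hold for $m\ge CL$, around initialized or Langevin-trained centers. When $\chi>1$, a plain network also has $e^{\Omega(L)}$ local minima along a large circle around any center with controlled operator norms.*

| Architecture | $q_l$ | Order of $N(\delta)$ for $\chi>1$ | End of the $\delta^{-3}$ law for ReLU |
|---|---|---|---|
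| plain | $1$ | $\chi^L$ | $1/L$ |
| skip of equal weight | $1/2$ | $((1+\chi)/2)^L$ | $1/L$ |
| pre-activation skip | $1/(l+1)$ | $L^{\chi-1}$ | $1/\log L$ |
| depth-scaled skip | $1/L$ | $1$ | $1$ |

## 2 Related Work

Freeman and Bruna [2017] bounded the barriers between components of sub-level sets of two-layer networks; see Baturin [2026] for a recent treatment. Shamir [2018] compared local minima of a residual unit with linear predictors. Direct comparisons with plain networks exist for shallow models. Zhao et al. [2025] show that a skip connection lowers the number of components of the minimum of a scalar linear network from four to three. Zimmermann et al. [2026] remove spurious minima for planar features in one hidden layer. In the full parameter space, suitable wide plain networks already have connected sub-level sets [Nguyen, 2019], so that property alone cannot explain the picture.

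The closest work in method is the theory of signal propagation. The parameter $\chi$ and the correlation recursion come from Poole et al. [2016], Daniely et al. [2016] and Schoenholz et al. [2017], the last of whom also inject noise in every layer. The contrast between exponential and polynomial behavior of correlations and gradients appears in Balduzzi et al. [2017], Yang and Schoenholz [2017] and Yang et al. [2019]. Hayou et al. [2019] analyze the exponent $3/2$ in the ReLU recursion. Liang and Tran-Bach [2022] relate iterated kernels to branching processes, and Hanin and Nica [2020] identify $L/m$ as the size of finite-width effects. Di Lillo [2025] counts critical points of an infinitely wide random network as a function of its *input*.

Large gradients alone do not imply many local minima. Our contribution is to count the minima of the *loss as a function of the weights*, with their depths and at finite width. The upper counts use subdivision, as in persistent homology [Cohen-Steiner et al., 2010]. The lower counts adapt the barrier method of Nazarov and Sodin [2009].

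## 3 Preliminaries: Counting Local Minima by Their Depth

Let $F$ be continuous on a sphere. A set of points is *$\delta$-separated* if every path joining two of them, $u$ and $u'$, reaches height $\max(F(u),F(u'))+\delta$. Let $N(\delta)\ge1$ be the largest size of such a set.

Each point $u$ of the set can be replaced by a minimizer of $F$ on its component of $\{F<F(u)+\delta\}$. Thus $N(\delta)$ counts local minima of depth at least $\delta$. The global minimum is included, and minima joined by a lower path are counted once.

**Lemma 2.** *Let $F$ be a continuous random function on $S^d$. Suppose $\|F(u)-F(u')\|_{L^p}\le\Lambda|u-u'|^H$ whenever $u\cdot u'\ge0$, where $H\le 1$ and $pH>d$. Then*
$$\mathbb EN(\delta)\le C\big(1+(\Lambda/\delta)^{d/H}\big).$$

*Proof.* Identify $S^d$ with the boundary of a cube. Subdivide each face dyadically until the oscillation of $F$ on every cell is less than $\delta$. A final cell contains at most one point of a $\delta$-separated set.

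By Kolmogorov's chaining bound, the oscillation on a cell of side $2^{-j}$ has $L^p$ norm at most $C\Lambda2^{-jH}$. The expected number of final cells is therefore at most
$$C+C\sum_{j\ge0}2^{jd}\min\{1,(\Lambda2^{-jH}/\delta)^p\},$$
which gives the bound. ∎

A *$\delta$-well* is a closed ball, in a chart, on whose boundary $F$ exceeds its value at the center by more than $\delta$. The well is *at level $\lambda$* if $F<\lambda$ at the center and $F>\lambda+\delta$ on the boundary. Containing a well is an open condition in the uniform norm.

**Lemma 3.** *Suppose each of $k$ disjoint caps contains a $\delta$-well with probability at least $1-\eta$. With probability at least $1-2\eta$, at least $k/2$ of them do, and then $N(\delta)\ge k/2$. The same holds for wells at level $\lambda$.*

*Proof.* Apply Markov's inequality to the number of caps without a well. A path between the centers of two disjoint wells crosses both boundaries. ∎

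To find wells we use two standard facts. First, the support of a centered Gaussian measure on a space of continuous functions on a compact set is a closed linear subspace, the closure of its Cameron–Martin space [Bogachev, 1998]. Second, a stationary Gaussian family whose covariances tend to zero under the shift is mixing, hence ergodic [Maruyama, 1949].

**Lemma 4.**

*(a) Let $Y:\mathbb R^d\to\mathbb R^k$ be a continuous centered Gaussian field. Suppose its coordinates are independent, each with covariance $\mathbb E[e^{-S|t-t'|^2/2};S>0]$, where $\mathbb P(S>0)>0$. Let $O$ be a nonempty open set of continuous maps on the unit ball. Then almost surely some translate of $Y$ lies in $O$.*

*(b) Let $G$ be the fractional Brownian field with $G(0)=0$ and $\mathbb E(G(t)-G(t'))^2=|t-t'|^{4/3}$. Almost surely the unit ball contains a $\delta$-well of $G$ for some $\delta>0$.*

*Proof.* (a) The spectral density is a mixture of Gaussian densities, so it is everywhere positive. Hence every nonzero vector measure $\mu$ on the ball has $\operatorname{Var}\int Y\cdot d\mu>0$. By Hahn–Banach, $Y$ has full support, so $\mathbb P(Y\in O)>0$. The covariance tends to zero at infinity, and ergodicity gives the claim.

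(b) Let $I$ be the average of $G$ over the unit sphere. For independent uniform points $t,t'$ of that sphere, Jensen's inequality gives
$$\operatorname{Var}I=1-\tfrac12\mathbb E|t-t'|^{4/3}\ge1-2^{-1/3}>0.$$
The Cameron–Martin function $t\mapsto\mathbb E[G(t)I]$ equals $\operatorname{Var}I$ on the sphere. So $G>0$ on the whole sphere with positive probability.

The fields $2^{2j/3}G(2^{-j}\cdot)$ form a stationary sequence, and their covariances with $G$ at fixed points are $O(2^{-j/3})$. By ergodicity, almost surely one of them is positive on the unit sphere. ∎

## 4 Warm up: Infinite-width Case

Throughout, $\phi$ is Lipschitz and not even, $\mathbb E\phi(z)^2=1$, and $\phi'$ is piecewise Lipschitz with finitely many pieces. For standard Gaussians $z,z'$ with correlation $r$, the Hermite expansion gives
$$\kappa(r):=\mathbb E\phi(z)\phi(z')=\sum_jb_jr^j,\qquad b_j\ge0,\quad\sum_jb_j=1,\quad\kappa'(1)=\chi.$$

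Every nonlinear $\phi$ of mean zero has $\chi>1$. This includes tanh, and centered ReLU with $\chi=\pi/(\pi-1)$. For GELU and SiLU, which have the form $zg(z)$, Gaussian integration by parts gives $\chi-1=\mathbb E[z^2g'(z)^2]>0$. ReLU, normalized as $\sqrt2\max(z,0)$, has $\chi=1$.

For $r\in[0,1]$ we have $\chi-\kappa'(r)=\frac12\mathbb E(\phi'(z)-\phi'(z'))^2\le C\sqrt{1-r}$. Therefore
$$\chi\tau-C\tau^{3/2}\le1-\kappa(1-\tau)\le\chi\tau\qquad(0\le\tau\le1). \tag{2}$$

Fix two pairs $(u,x)$ and $(u',x')$ of unit vectors with $\rho:=u\cdot u'\ge0$ and $x\cdot x'\ge0$. Put $\varepsilon=1-\rho=|u-u'|^2/2$. At infinite width, the inner product of the two hidden states is $1-e_l$, where $e_0=1-x\cdot x'$ and
$$e_l=\psi_l(e_{l-1}),\qquad \psi_l(e)=(1-q_l)e+q_l\big[1-\rho\,\kappa(\rho(1-e))\big]. \tag{3}$$
We take (3) as a definition here and justify it in Section 5. Note that $e_l\in[0,1]$.

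**Lemma 5.** *For $D\in[0,2]$ and $e\in(0,1]$,*
$$\psi_l(D)\ge(1-q_l)D+cq_l(\varepsilon+\rho D),\qquad \Big|\frac{\psi_l(D)}{\psi_l(e)}-1\Big|\le\Big|\frac De-1\Big|.$$

*Proof.* Some $b_j$ with $j$ odd is positive, and $1-r^j\ge(1-r)/2$ on $[-1,1]$ for odd $j$. Hence $1-\rho\kappa(r)=\varepsilon+\rho(1-\kappa(r))\ge c(1-r)$, which gives the first bound.

For the second, $\Psi(r)=1-\psi_l(1-r)$ is a power series with nonnegative coefficients and $\Psi(1)\le1$. For $r\in[0,1)$ and $|r'|\le1$,
$$|r'^j-r^j|\le|r'-r|\,\frac{1-r^j}{1-r}.$$
Summing gives $|\Psi(r')-\Psi(r)|\le|r'-r|(1-\Psi(r))/(1-r)$. ∎

So the recursion never amplifies *relative* errors, even when it amplifies distances exponentially.

**Lemma 6.** *Let $\chi>1$.*

*(a) If $x=x'$, then $(\Gamma-1)\varepsilon-C(\Gamma\varepsilon)^{3/2}\le e_L\le C\Gamma\varepsilon$.*

*(b) For fixed $x\ne x'$, we have $\sup_{0\le\rho\le1}|\partial_\rho e_L|=o(\Gamma)$ as $\Gamma\to\infty$.*

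*Proof.* (a) By (2),
$$e_l=(1+(\chi-1)q_l)e_{l-1}+(1+\chi)q_l\varepsilon-q_l\Delta_l,\qquad0\le\Delta_l\le C(\varepsilon+e_{l-1})^{3/2}. \tag{4}$$
Let $\Gamma_l$ be the product of the first $l$ factors of $\Gamma$. Without the terms $\Delta_l$, the solution is $\frac{\chi+1}{\chi-1}(\Gamma_l-1)\varepsilon$. This proves the upper bound. The terms $\Delta_l$ lower $e_L$ by at most
$$C\sum_l\frac{\Gamma}{\Gamma_l}q_l(\Gamma_{l-1}\varepsilon)^{3/2}\le C\Gamma\varepsilon^{3/2}\sum_l\big(\Gamma_l^{1/2}-\Gamma_{l-1}^{1/2}\big)\le C(\Gamma\varepsilon)^{3/2}.$$

(b) Choose $\bar r\in(x\cdot x',1)$ with $\kappa(\bar r)\le\bar r$ and $\bar\chi:=\kappa'(\bar r)\in(1,\chi)$. Then $1-e_l\le\bar r$ for all $l$ and $\rho$. Differentiating (3) gives
$$|\partial_\rho e_l|\le(1+(\bar\chi-1)q_l)|\partial_\rho e_{l-1}|+(1+\bar\chi)q_l.$$
Thus $|\partial_\rho e_L|\le C\prod_l(1+(\bar\chi-1)q_l)\le C\Gamma e^{-cT}$. Finally, $T\to\infty$ when $\Gamma\to\infty$. ∎

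**Lemma 7.** *Let $\phi$ be ReLU.*

*(a) If $x=x'$, then $e_L\le\min(2T\varepsilon,C\varepsilon^{2/3})$. If moreover $\varepsilon\to0$ and $T\varepsilon^{1/3}\to\infty$, then*
$$2e_L\sim(3\pi)^{2/3}|u-u'|^{4/3}.$$

*(b) If $u=u'$, then $e_L\le C/T^2$.*

*Proof.* Here $\kappa'(r)=1-\arccos(r)/\pi$. So $\kappa(1-\tau)=1-\tau+\vartheta(\tau)$, where
$$\vartheta(\tau)=\frac1\pi\int_0^\tau\arccos(1-t)\,dt\ge\frac{(2\tau)^{3/2}}{3\pi},$$
with asymptotic equality as $\tau\to0$. The recursion becomes
$$e_l=e_{l-1}+q_lg(e_{l-1}),\qquad g(e)=(1-\rho^2)(1-e)-\rho\,\vartheta(\varepsilon+\rho e).$$

(a) Since $g\le2\varepsilon$, we have $e_L\le2T\varepsilon$. Let $\varepsilon>0$. The function $g$ is concave and decreasing, with a unique zero $e_*\in(0,1]$. The estimates for $\vartheta$ give $e_*\le C\varepsilon^{2/3}$. As $\varepsilon\to0$, they give $2e_*\sim(6\pi\varepsilon)^{2/3}$ and $g(0)\sim2\varepsilon$.

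Each $\psi_l$ is increasing on $[0,1]$ and fixes $e_*$, so $e_l\le e_*$. Concavity gives $g(e)\ge g(0)(1-e/e_*)$ on $[0,e_*]$. Hence
$$0\le e_*-e_L\le e_*\exp(-Tg(0)/e_*),$$
and $g(0)/e_*$ has order $\varepsilon^{1/3}$.

(b) Now $e_l\le e_{l-1}-cq_le_{l-1}^{3/2}$, so $e_l^{-1/2}\ge e_{l-1}^{-1/2}+cq_l/2$. Sum over $l$. ∎

## 5 Main Results

### 5.1 Assumptions and Preliminary Lemmas

**Assumption 1.** The inputs are unit vectors in $\mathbb R^n$ with nonnegative entries, padded with zeros to length $m$. The loss $\ell(\cdot,y)$ is nonnegative and has a Lipschitz gradient. The Lipschitz constant, $\ell(0,y)$ and $|\nabla\ell(0,y)|$ are bounded uniformly in $y$. The loss of a constant prediction, $\Phi(v)=\mathbb E_y\ell(v,y)$, is unbounded above, and $\nabla\Phi\ne0$ almost everywhere.

The square loss with bounded labels and the cross-entropy loss satisfy these conditions.

**Assumption 2.** The center is independent of the directions, and its law has relative entropy at most $K$ with respect to the Gaussian initialization.

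Initialization has $K=0$. The assumption also holds at every time for Langevin training from initialization, with inverse temperature $\beta$ and weight decay $|\theta|^2/(2\beta)$. The free energy decreases along that dynamics, so one may take $K$ to be $\beta$ times the expected initial loss [Harel et al., 2025]. This is bounded independently of $m$ and $L$.

**Remark 5.1.** An event of probability $\eta'$ under a Gaussian center has probability at most $(K+\log2)/\log(1/\eta')$ under Assumption 2, by data processing. So a statement of the form "for every $\eta$ there are constants such that, with probability $1-\eta$, ..." only needs proof for $K=0$. In that case the law of $F$ is invariant under rotations of $S^d$.

Constants $c,C>0$ may depend on $\phi$, $\ell$, the data, $d$, $K$ and the quantities fixed in a statement. **They never depend on $m$, $L$ or $(q_l)$.** We use Bernstein's inequality and standard operator norm bounds for Gaussian matrices [Vershynin, 2018].

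We begin with an identity. Given vectors $v,v'$ and a number $\psi>0$, put $w=(v-v')/\sqrt{2\psi}$ and
$$\xi=\big(|v|^2-1,\ |v'|^2-1,\ |w|^2-1,\ w\cdot(v+v')\big).$$
If $|\xi|\le1/10$, then $\Pi v$ and $\Pi v'$ are unit vectors, and
$$\tfrac12|\Pi v-\Pi v'|^2=\frac{|v-v'|^2-(|v|-|v'|)^2}{2|v||v'|}=\psi(1+\zeta), \tag{5}$$
where $|\zeta|\le1/2$ and $\zeta=\xi_3-(\xi_1+\xi_2)/2+O(|\xi|^2)$. Here we used $|v|-|v'|=\sqrt{2\psi}\,\xi_4/(|v|+|v'|)$.

**Lemma 8 (one block).** *Let $K=0$. Fix unit vectors $h,h'$ with $(u,h)\ne(u',h')$, and put $D=|h-h'|^2/2$ and $\psi=\psi_l(D)$. Let $v,v'$ be the arguments of $\Pi$ when block $l$ is evaluated at $(u,h)$ and $(u',h')$. Then*
$$\mathbb E\xi=0,\qquad\mathbb E|\xi|^2\le C/m,\qquad\mathbb P(|\xi|>t)\le Ce^{-cmt^2}\quad(0<t\le1).$$

*Proof.* Write $q=q_l$ and $\tau=\varepsilon+\rho D$. The preactivation pairs $(z_i,z_i')$ are independent pairs of standard Gaussians with correlation $1-\tau$. Hence $\mathbb E|v|^2=\mathbb E|v'|^2=1$ and $\mathbb E\,v\cdot v'=1-\psi$. This gives $\mathbb E\xi=0$.

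Condition on the preactivations. Each of $v,v',w$, and each sum of two of them, then has the law of
$$w_0+\Big(\frac1m\sum_i|a_i|^2\Big)^{1/2}\frac g{\sqrt m},\qquad g\sim N(0,I_m). \tag{6}$$
Here $w_0$ is deterministic, and $a_i\in\mathbb R^{d+1}$ is a function of $(z_i,z_i')$. For $v$, we have $|w_0|\le1$ and $a_i=\sqrt q\,\phi(z_i)u$, and likewise for $v'$. For $w$,
$$|w_0|^2=\frac{(1-q)D}{\psi}\le1,\qquad a_i=\sqrt{\frac q{2\psi}}\,\big(\phi(z_i)u-\phi(z_i')u'\big).$$
Since $\operatorname{Var}(z_i-z_i')=2\tau$ and $|u-u'|^2\le2\tau$, this last $a_i$ has sub-Gaussian norm at most $C\sqrt{q\tau/\psi}$. That is bounded by Lemma 5.

So in every case $|w_0|\le2$, and the $|a_i|^2$ are independent and uniformly sub-exponential. Expand the squared norm of (6), and apply Bernstein's inequality to $\sum|a_i|^2$ and $|g|^2$. The squared norm has variance at most $C/m$ and the stated tail. Polarization gives the same for inner products. ∎

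**Lemma 9 (finite width).** *Let $K=0$, let $p\ge2$ be even, and let $m\ge CL$. For $(u,x)\ne(u',x')$, let $h_l,h_l'$ be the hidden states and $D_l=|h_l-h_l'|^2/2$. There is an event $\mathcal G$ of probability at least $1-CLe^{-cm}$ on which all these states are unit vectors, and*
$$\mathbb E\big[(D_L/e_L-1)^p;\mathcal G\big]\le CL/m. \tag{7}$$
*Moreover, with $e_L$ computed for $x=x'$,*
$$\|f(u,x)-f(u',x)\|_{L^{2p}}+\|F(u)-F(u')\|_{L^p}\le C\sqrt{e_L+\varepsilon}. \tag{8}$$
*The constants are uniform in the two pairs.*

*Proof.* Let $\mathcal G_l$ be the event that $|\xi|\le1/10$ in each of the first $l$ blocks, and put $\mathcal G=\mathcal G_L$. Lemma 8 bounds its probability.

On $\mathcal G_l$, identity (5) reads $D_l=\psi_l(D_{l-1})(1+\zeta_l)$. Set $\zeta_l=0$ off $\mathcal G_l$. Conditionally on the earlier blocks, Lemma 8 and the expansion of $\zeta$ give
$$|\mathbb E\zeta_l|\le C/m,\qquad\mathbb E|\zeta_l|^j\le C/m\quad(j\ge2).$$
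In the first bound, truncation changes $\mathbb E\xi$ by only $O(e^{-cm})$, by Cauchy–Schwarz.

Put $U_0=0$ and $U_l=(D_l/e_l-1)\mathbf 1_{\mathcal G_l}$. On $\mathcal G_{l-1}$, let $X=\psi_l(D_{l-1})/e_l-1$. Then $X=0$ for $l=1$, and Lemma 5 gives $|X|\le|U_{l-1}|$ for $l>1$. By the binomial theorem,
$$\mathbb E[U_l^p\mid\text{past}]\le\mathbb E\big[(X+(1+X)\zeta_l)^p\mid\text{past}\big]\le X^p+\frac Cm(1+X^p).$$
Hence $1+\mathbb EU_L^p\le(1+C/m)^L$, which proves (7).

Now let $x=x'$. Let $M_l$ be one plus $m^{-1/2}$ times the sum of the operator norms of the $2(d+1)$ Gaussian matrices of block $l$. The $M_l$ are independent and have bounded moments. Since $\Pi$ is $2$-Lipschitz and takes values in the unit ball,
$$|h_L-h_L'|\le|u-u'|\prod_lCM_l^2.$$
By Hölder's inequality, the complement of $\mathcal G$ contributes at most $C^L(Le^{-cm})^{1/(4p)}|u-u'|\le C|u-u'|$ to the $L^{2p}$ norm. Together with (7), this gives $\|h_L-h_L'\|_{L^{2p}}\le C\sqrt{e_L+\varepsilon}$.

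Given the hidden weights, the output coordinates are independent centered Gaussian fields with covariance
$$(u\cdot u')\,\big(h_L(u,x)\cdot h_L(u',x')\big). \tag{9}$$
This proves the bound for $f$ and shows that $f$ has bounded moments. Finally,
$$|\ell(f,y)-\ell(f',y)|\le C(1+|f|+|f'|)|f-f'|,$$
so the inequalities of Hölder and Minkowski give the bound for $F$. ∎

### 5.2 Main Theorems

**Theorem 10 (chaotic activations).** *Let $\chi>1$, and let Assumptions 1 and 2 hold. Let the data be $J$ samples with distinct inputs. Fix $\delta,\eta>0$ and any level $\lambda>J^{-1}\sum_i\inf\ell(\cdot,y_i)$. If $m\ge CL$, then with probability at least $1-\eta$,*
$$c\,\Gamma^{d/2}\le N(\delta)\le C\,\Gamma^{d/2}.$$
*If also $\Gamma\ge C$, then on the same event the sub-level set $\{F\le\lambda\}$ has at least $c\Gamma^{d/2}$ components such that every path between two of them rises above $\lambda+\delta$.*

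The level $\lambda$ may be arbitrarily close to the best possible loss, and $\delta$ may be arbitrarily large.

*Proof.* By Remark 5.1 we take $K=0$. Lemma 6(a) and (8) give $\|F(u)-F(u')\|_{L^p}\le C\sqrt\Gamma|u-u'|$. Take $p>d$. Lemma 2 and Markov's inequality prove the upper bound. Since $N(\delta)\ge1$, it remains to find $c\Gamma^{d/2}$ disjoint wells at level $\lambda$ when $\Gamma$ is large.

**Step 1: a local limit.** Consider any sequence of architectures with $\Gamma\to\infty$ and $m/L\to\infty$. Fix $u\in S^d$, let $u_t=\exp_u(t/\sqrt\Gamma)$ for $t\in\mathbb R^d$, and put
$$X^\Gamma(t)=\big(f(u_t,x_i)\big)_{i\le J}.$$
By (8), these fields are tight for locally uniform convergence. By (7) and (9), their conditional covariances differ from $\rho(1-e_L)$ by $o(1)$ in probability. Here $\Gamma(1-\rho)\to|t-t'|^2/2$.

For equal inputs, (3) shows that $\rho(1-e_L)$ is a power series in $\rho$ with nonnegative coefficients summing to one. Write it as $\mathbb E\rho^S$ for a random integer $S$. The upper bound in Lemma 6(a) gives $\mathbb ES\le C\Gamma$. Along a subsequence, $S/\Gamma$ converges in law to some $S_\infty$, and the covariance tends to
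$$\mathbb Ee^{-S_\infty|t-t'|^2/2}.$$
By the lower bound in Lemma 6(a), this is less than one for small $|t-t'|>0$. Hence $\mathbb P(S_\infty>0)>0$.

For distinct inputs, Lemma 6(b) shows that along a further subsequence the covariance tends to a constant independent of $t$ and $t'$.

So $X^\Gamma$ converges in law to a continuous Gaussian field $X$ with covariance
$$\Sigma+\mathbb E\big[e^{-S_\infty|t-t'|^2/2};S_\infty>0\big]\,I.$$
The constant matrix $\Sigma$ is positive semidefinite, because it is the limiting covariance of averages of $X$ over large balls. Thus $X$ has the law of $X_0+Y$, where $Y$ is as in Lemma 4(a) and $X_0$ is an independent Gaussian vector.

**Step 2: the limit has a well.** Let $\mathcal L$ be the empirical loss as a function of the $J$ outputs. It takes values below $\lambda$, and values above $\lambda+\delta$ because $\Phi$ is unbounded. Consider the continuous maps $g$ on the unit ball with $\mathcal L(g(0))<\lambda$ and $\mathcal L(g)>\lambda+\delta$ on the boundary. They form a nonempty open set. Condition on $X_0$ and apply Lemma 4(a). Almost surely, $\mathcal L(X)$ has a $\delta$-well at level $\lambda$ somewhere in $\mathbb R^d$.

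**Step 3: counting.** We claim that there are $b$ and $C$ with the following property. Whenever $\Gamma\ge C$ and $m\ge CL$, a cap of radius $b/\sqrt\Gamma$ contains such a well with probability at least $1-\eta$.

Otherwise, for each $j$ there is a counterexample with $b=j$, $\Gamma\ge j^4$ and $m\ge jL$. Apply Step 1 to this sequence. By Step 2, the subsequential limit has a well in some fixed ball with probability greater than $1-\eta$. This event is open, so the portmanteau theorem gives a contradiction.

The sphere contains $c\Gamma^{d/2}$ disjoint caps of radius $b/\sqrt\Gamma$. Apply rotation invariance and Lemma 3, and rescale $\eta$. ∎

**Theorem 11 (ReLU).** *Let $\phi$ be ReLU, and let Assumptions 1 and 2 hold, with any data distribution. Fix $\eta>0$. If $m\ge CL$, then for each $\delta\in(0,1]$, with probability at least $1-\eta$,*
$$c\min(\delta^{-1},T)^{3d/2}\le N(\delta)\le C\min\big(\delta^{-3/2},\ \sqrt{1+T}\,\delta^{-1}\big)^d.$$
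*The constants do not depend on $\delta$. Moreover, let $K=0$, $a\to0$, $aT\to\infty$ and $m/L\to\infty$. For every $u\in S^d$,*
$$\frac{F(\exp_u(a^{3/2}t))-F(u)}a\ \Longrightarrow\ (3\pi)^{1/3}\,|\nabla\Phi(Z)|\,G(t) \tag{10}$$
*in law, locally uniformly in $t$. Here $G$ is the fractional Brownian field of Hurst index $2/3$, and $Z\sim N(0,I_{d_y})$ is independent of $G$.*

*Proof.* Again take $K=0$. Lemma 7(a) and (8) give
$$\|F(u)-F(u')\|_{L^p}\le C\min\big(|u-u'|^{2/3},\ \sqrt{1+T}\,|u-u'|\big).$$
Take $p>3d/2$. Two applications of Lemma 2 give the upper bound. The same estimate makes the left side of (10) tight.

To identify the limit, fix one input $x^\circ$. Lemma 7(b), (7) and $T\le L\le m$ give, for every $u$ and $x$,
$$\mathbb E|f(u,x)-f(u,x^\circ)|^2\le C/T^2+CLe^{-cm}\le C/T^2.$$
Consequently
$$\mathbb E|F(u)-\Phi(f(u,x^\circ))|\le C/T=o(a). \tag{11}$$

Let $X(t)=f(\exp_u(a^{3/2}t),x^\circ)$. By (7), (9) and Lemma 7(a), the conditional variance of each coordinate of $(X(t)-X(t'))/a$ tends in probability to $(3\pi)^{2/3}|t-t'|^{4/3}$. With probability tending to one, $X(t)$ and $X(0)$ both have conditional covariance $I$. The conditional covariance between $X(0)$ and $(X(t)-X(0))/a$ is then $O(a)$ in probability.

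So the finite-dimensional laws of $\big(X(0),(X(t)-X(0))/a\big)$ converge to those of $\big(Z,(3\pi)^{1/3}(G_1,\dots,G_{d_y})\big)$, where the $G_i$ are copies of $G$ and all components are independent. Taylor expansion of $\Phi$ and (11) prove (10).

Since $\nabla\Phi(Z)\ne0$ almost surely, Lemma 4(b) provides $c_1>0$ such that the limit has a $c_1$-well in the unit ball with probability greater than $1-\eta$. The convergence (10) holds along every admissible sequence. So there is $C_1$ such that, whenever $C_1/T\le a\le1/C_1$ and $m\ge C_1L$, a cap of radius $a^{3/2}$ contains a $c_1a$-well with probability at least $1-\eta$. Lemma 3 gives $N(c_1a)\ge ca^{-3d/2}$ with probability at least $1-2\eta$.

Take $a=\max(\delta/c_1,C_1/T)$. If $a\le1/C_1$, use $N(\delta)\ge N(c_1a)$. Otherwise $\min(\delta^{-1},T)$ is bounded, and $N(\delta)\ge1$ suffices. ∎

The last theorem drops Assumption 2 and allows the width to be much smaller than the number of blocks. For $d=2$, the circle $\mathcal C_s=\{u_0=s\}$ has radius $\sqrt{1-s^2}/s$ in the planar plot.

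**Theorem 12 (arbitrary centers).** *Let $\chi>1$ and $d=2$. Take the scalar square loss on $J$ samples with distinct inputs as in Assumption 1. For every $\eta>0$ there are $\delta,c,C>0$ with the following property.*

*Let $\theta_0$ be any center whose matrices have operator norm at most $B\sqrt m$, with $B\ge1$. Suppose $L\ge C$, $C\log L\le m\le e^{cL}$ and $0\le s\le c/B$. With probability at least $1-\eta$, the restriction of $F$ to $\mathcal C_s$ satisfies:*

*(a) $N(\delta)\ge e^{cL}$ if all $q_l=1$;*

*(b) $N(\delta)\le C_B\,m$ if all $q_l=L^{-2}$, where $C_B$ also depends on $B$.*

*Proof.* With probability at least $1-CLe^{-cm}$, all matrices of the two directions have norm at most $3\sqrt m$.

(b) On this event, each branch $V\phi(Wh)/m$ is bounded by $CB^2$ and is $CB^2$-Lipschitz in $(u,h)$. If $L\ge CB^2$, the arguments of $\Pi$ have norm at least $1-CB^2/L\ge1/2$. The Lipschitz constants of $u\mapsto h_l$ then satisfy
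$$\Lambda_l\le(1+CB^2/L)\Lambda_{l-1}+CB^2/L.$$
So $\Lambda_L\le C_B$, and this also holds for the remaining bounded values of $L$. Hence $F$ is $C_Bm$-Lipschitz, which gives (b).

(a) **Step 1: one block.** Write $u=(s,\sigma\omega)$ with $\sigma=\sqrt{1-s^2}$ and $\omega\in S^1$, and put $\gamma=sB$. Consider two points of the circle with $\rho=\omega\cdot\omega'\ge1/2$, and two unit hidden states $h,h'$. Define $\varepsilon,D,\tau,\psi$ as in Lemma 8, using this $\rho$. We compare the block with the one at $s=0$, to which Lemma 8 applies.

The preactivations are $\sigma z+\mu$ and $\sigma z'+\mu'$, where $z,z'$ are those at $s=0$. The shifts are deterministic given the earlier blocks, and
$$|\mu|,|\mu'|\le\gamma\sqrt m,\qquad|\mu-\mu'|\le C\gamma\sqrt{m\tau}.$$
Put $g_i(t)=\phi(\sigma t+\mu_i)-\phi(t)$. The Hermite expansion and the regularity of $\phi'$ give
$$\mathbb E(g_i(z_i)-g_i(z_i'))^2\le2\tau\,\mathbb Eg_i'(z_i)^2\le C\tau(|\mu_i|+s).$$
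These differences are independent and have sub-Gaussian norm at most $C\sqrt\tau$. Apply Bernstein's inequality, and then replace $\mu$ by $\mu'$ in the second argument. With probability at least $1-Ce^{-c\gamma^2m}$,
$$\big|[\phi(\sigma z+\mu)-\phi(\sigma z'+\mu')]-[\phi(z)-\phi(z')]\big|\le C\sqrt{\gamma m\tau}.$$
All these bounds remain valid when $\gamma$ is increased, so from now on $\gamma$ is a small constant with $sB\le\gamma$.

Let $v,v'$ be the arguments of $\Pi$, and let $\bar v,\bar v'$ be those at $s=0$. Except with probability $Ce^{-cm}$, we have $|z|,|z'|\le2\sqrt m$ and $|z-z'|\le2\sqrt{m\tau}$, and the matrix $V(u)$ differs from its value at $s=0$ by at most $C\gamma\sqrt m$. Also, $V(u)-V(u')$ is $\sigma$ times its value at $s=0$. It follows that
$$|v-\bar v|+|v'-\bar v'|\le C\gamma,\qquad|(v-v')-(\bar v-\bar v')|\le C\sqrt{\gamma\tau}.$$
Since $\psi\ge c\tau$, the two vectors $\xi$ differ by $O(\sqrt\gamma)$. Now fix $\iota>0$ and take $\gamma$ small. By Lemma 8 and (5), with probability at least $1-CLe^{-cm}$ all the states are unit vectors and
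$$D_l=\psi(D_{l-1})(1+\zeta_l),\qquad|\zeta_l|\le\iota\quad(1\le l\le L). \tag{12}$$

**Step 2: separation.** Place $M=\lceil\chi^{L/20}\rceil$ equally spaced points on the circle. Fix two neighbors $u,u'$ and two of the $2J$ pairs $(u,x_i),(u',x_i)$. Then $\varepsilon\le CM^{-2}$ and $\varepsilon+D_0\ge cM^{-2}$.

Let $a$ be a small constant. By (2) and (12), $D_l\ge\sqrt\chi(D_{l-1}+\varepsilon)$ as long as $D_{l-1}\le a$. Also $D_l\le C(D_{l-1}+\varepsilon)$. So $D_l\in[a,1]$ for some $l\le L/2$.

The function $\kappa$ is the generating function of a supercritical branching process. Its iterates converge, uniformly on compact subsets of $(-1,1)$, to the extinction probability $r_*\in[0,1)$. We may assume $a<(1-r_*)/2$. Fix a small tolerance. There is $j_0$ such that $j$ iterations of $D\mapsto1-\kappa(1-D)$ map $[a,3/2]$ to within this tolerance of $1-r_*$, for all $j_0\le j\le2j_0$.

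For small $\iota$ and large $L$, the same holds for (12) with twice the tolerance. Split the remaining blocks into groups of such lengths. This shows that $D_L$ is as close to $1-r_*$ as we wish.

**Step 3: counting.** Given the hidden weights, the $2J$ outputs at $u,u'$ are jointly Gaussian. By Step 2, with probability at least $1-CLe^{-cm}$ their covariance is close to $\sigma^2((1-r_*)I+r_*\mathbf 1\mathbf 1^\top)$, so its smallest eigenvalue is at least $c$. Then $f(u,x_1)$ has variance at least $c$ given the other outputs. Whatever the means are,
$$\mathbb P(|F(u)-F(u')|\le2\delta)\le C\sqrt\delta+CLe^{-cm}.$$

Choose $\delta$ small. By Markov's inequality, with probability at least $1-\eta/2$ the loss changes by more than $2\delta$ across at least $M/2$ of the arcs. Each such arc crosses a whole interval $[j\delta,(j+1)\delta]$. Since $0\le F\le Cm$ on the circle, one interval is crossed by at least $c\delta M/m$ arcs.

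Take every second one of these arcs, and choose its lower endpoint. A path between two chosen points traverses a skipped arc, so the points are $\delta$-separated. Finally, $c\delta M/m\ge e^{cL}$ in the stated range. ∎

### 5.3 Discussion

The proofs give the skip connection a simple meaning. The integer $S$ in the proof of Theorem 10 is the degree of a random Hermite component of the infinite-width network, viewed as a function of its weights. By (3), it is generated by a branching process in which block $l$ causes branching with probability $q_l$. A skip connection lowers this probability. For $\chi>1$ the process is supercritical and reaches size of order $\Gamma$. For ReLU it is critical, and many sizes contribute, which produces the fractal.

The weight of the skip path matters. For $\chi>1$, the number of deep minima is polynomial in $L$ exactly when $\sum_lq_l=O(\log L)$, and bounded exactly when $\sum_lq_l=O(1)$. Pre-activation networks sit at the first threshold, and depth-scaled networks at the second.

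The results have the following limits.

- A local minimum of a slice need not be a local minimum in the full parameter space.
- The constants in Theorems 10 and 12 depend on the finite data set. Theorem 11 is the statement in which roughness survives averaging over a population.
- For arbitrary centers, we count minima along circles and do not determine the sharp order.
- The model is fully connected and normalizes each sample separately. Convolutions and batch statistics are not covered.

## 6 Conclusion

We determined the order of the number of deep local minima on random slices of the loss, for every schedule of skip connections and for width proportional to the number of blocks. When $\chi>1$, the sub-level sets of a plain network shatter into exponentially many components, and pre-activation skip connections reduce the number of deep minima to a power of $L$. For ReLU, the plain landscape is a fractal of index $2/3$, and skip connections cut off its fine scales. On these slices, the skip connection provably reforms the loss landscape.

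## References

- D. Balduzzi et al. The shattered gradients problem. ICML, 2017.
- S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.
- V. Bogachev. *Gaussian Measures*. AMS, 1998.
- D. Cohen-Steiner, H. Edelsbrunner, J. Harer, Y. Mileyko. Lipschitz functions have $L_p$-stable persistence. *Found. Comput. Math.*, 2010.
- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.
- S. De, S. Smith. Batch normalization biases residual blocks towards the identity function in deep networks. NeurIPS, 2020.
- S. Di Lillo. Critical points of random neural networks. Preprint, 2025.
- C. D. Freeman, J. Bruna. Topology and geometry of half-rectified network optimization. ICLR, 2017.
- B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020.
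- I. Harel et al. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. Preprint, 2025.
- S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
- K. He, X. Zhang, S. Ren, J. Sun. Identity mappings in deep residual networks. ECCV, 2016.
- H. Li, Z. Xu, G. Taylor, C. Studer, T. Goldstein. Visualizing the loss landscape of neural nets. NeurIPS, 2018.
- T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*, 2022.
- G. Maruyama. The harmonic analysis of stationary stochastic processes. *Mem. Fac. Sci. Kyushu Univ. A*, 1949.
- F. Nazarov, M. Sodin. On the number of nodal domains of random spherical harmonics. *Amer. J. Math.*, 2009.
- Q. Nguyen. On connected sublevel sets in deep learning. ICML, 2019.
- B. Poole et al. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
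- S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.
- O. Shamir. Are ResNets provably better than linear predictors? NeurIPS, 2018.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- L. Wang, B. Shen, N. Zhao, Z. Zhang. Is the skip connection provable to reform the neural network loss landscape? arXiv:2006.05939, 2020.
- G. Yang, S. Schoenholz. Mean field residual networks: on the edge of chaos. NeurIPS, 2017.
- G. Yang et al. A mean field theory of batch normalization. ICLR, 2019.
- B. Zhao, N. Dehmamy, R. Walters, R. Yu. Understanding mode connectivity via parameter space symmetry. ICML, 2025.
- J. P. Zimmermann, A. Balakin, M. Grillo, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
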